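\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\binary}{\mathbb I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Co}{co}
\DeclareMathOperator{\Int}{int}

\title{\bf A One-step Potential Proof of Convergence for Feasible Integer
  Solution Pre-computation in Hybrid Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For the partitioning algorithm of Malyuta, A\c{c}{\i}kme\c{s}e, Cacan and
  Bayard, we give a short, self-contained proof that positive overlap implies
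  finite convergence. Each vertex of a cell is charged its squared distance to
  the farthest point of the cell. Every bisection lowers the total charge by at
  least a quarter of the squared diameter, and this bounds the tree depth. The
  original theorem follows in its setting of a feasible parameter polytope, for
  every search order. Its further claim, that the algorithm also stops on a
  polytope containing infeasible points, is false without qualification. We give
  two counterexamples, determine exactly when a fair search stops, and show that
  a one-line change to the algorithm makes the claim true in all cases.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Hybrid model predictive control (MPC) requires a mixed-integer program to be
solved at every sampling instant. To have a feasible integer solution ready in
real time, Malyuta, A\c{c}{\i}kme\c{s}e, Cacan and Bayard \cite{Malyuta2019}
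partition a parameter polytope off-line. Simplices are bisected along a longest
edge until a single integer solution serves each of them. The main result,
\cite[Theorem~1]{Malyuta2019}, states that under a positive overlap assumption
this procedure stops, returning either a partition or an infeasible parameter.
The procedure is also the first stage of the explicit MPC method in
\cite{Malyuta2019b}.

The geometric difficulty is to show that the cells become small. The proof in
\cite{Malyuta2019} argues that a bisection halves both the volume and the longest
edge length. However, both halves of an equilateral triangle retain an edge of
full length. Nor can the diameter be recovered from the volume through shape
regularity, since the cells may degenerate in dimension three and higher
\cite{Korotov2026a,Adiprasito2026}. A separate diameter estimate is therefore
needed.

Such estimates are classical. Horst \cite{Horst1976} stated that nested cells
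shrink to a point, and Kearfott \cite{Kearfott1978} proved that in $\reals^p$
every block of $p$ bisections multiplies the diameter by at most $\sqrt3/2$. The
shortest earlier argument known to us is the one in
\cite[Section~7]{Korotov2026b}. It fixes a length threshold, shows that new edges
fall below it, counts the bisections needed to remove the old edges above it, and
then restarts with a smaller threshold. An approximate edge count of this kind
also appears in the proof of \cite[Theorem~2]{Malyuta2019}.

Our main contribution is to replace this scheme with one inequality about one
bisection (Lemma~\ref{lemma:potential}). No volumes, edge counts or blocks of
steps are needed. The ingredients are old: the median identity of Apollonius is
the source of Kearfott's constant, and the distance from a subdivision point to
the farthest vertex is used in the theory of exhaustive subdivisions
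\cite{HorstTuy1990,Tuy1991}. The step that we have not found elsewhere is to sum
the squares of these distances over all vertices, which yields a Lyapunov
function. Our second contribution is to correct the failure alternative of
\cite[Theorem~1]{Malyuta2019}.

Sections~\ref{sec:formulation} and \ref{sec:algorithm} recall the problem and the
algorithm. Section~\ref{sec:properties} proves convergence and bounds the tree
depth. Section~\ref{sec:examples} gives the counterexamples, and
Sections~\ref{sec:future} and \ref{sec:conclusion} close with remaining questions
and a summary.

\section{Problem Formulation}
\label{sec:formulation}

This section recalls the setting of \cite{Malyuta2019}. We write
$\binary\triangleq\{0,1\}$, $\|\cdot\|$ for the Euclidean norm and $\ball$ for its
closed unit ball. The convex hull and the interior are $\Co$ and $\Int$. A simplex
$\cR$ has vertex set $\cV(\cR)$, barycenter $c^{\cR}$ and diameter $l(\cR)$. By
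convexity of the norm, $l(\cR)$ is the length of a longest edge.

The program of interest is
\begin{equation}
  \label{eq:minlp}
  \begin{aligned}
    \min_{x\in\reals^n,\ \delta\in\binary^m}\ & f(\theta,x,\delta)\\
    \mathrm{s.t.}\ & g(\theta,x,\delta)=0,\\
    & h(\theta,x,\delta)\in\mathcal K,
  \end{aligned}
  \tag{P$_\theta$}
\end{equation}
with parameter $\theta\in\reals^p$. Here $\mathcal K$ is a convex cone, and $g$
and $h$ are affine in $(\theta,x)$ for each value of the \emph{commutation}
$\delta$. The cost $f$ plays no role below.

\begin{definition}
  For $\delta\in\binary^m$, let $\Theta^*_\delta$ consist of those $\theta$ for
  which some $x$ satisfies the constraints of \eqref{eq:minlp} with this
  $\delta$. A parameter is feasible if it lies in
  $\Theta^*\triangleq\bigcup_\delta\Theta^*_\delta$.
\end{definition}

Each $\Theta^*_\delta$ is convex, being the projection of a convex set of pairs
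$(\theta,x)$. Given a full-dimensional convex polytope $\Theta\subset\reals^p$,
the task is to partition it into simplices that each lie in a single
$\Theta^*_\delta$. The problem is posed in \cite[Section~II]{Malyuta2019} for
$\Theta\subseteq\Theta^*$. Because the algorithm is also meant to detect a
violation of this inclusion, we assume it only where stated.

\section{Feasible Commutation Map Computation}
\label{sec:algorithm}

Algorithm~\ref{alg:partition} restates \cite[Algorithm~2]{Malyuta2019}. Each of
its two tests is a mixed-integer feasibility problem.

\begin{algorithm}
  \caption{Partitioning procedure of \cite{Malyuta2019}.}
  \label{alg:partition}
  \begin{algorithmic}[1]
    \State Triangulate $\Theta$; each simplex is an open leaf
    \While{there is an open leaf}
      \State Select an open leaf $\cR$
      \If{$c^{\cR}\notin\Theta^*$} \label{line:fail}
        \State Stop and report failure
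      \ElsIf{$\cV(\cR)\subseteq\Theta^*_\delta$ for some $\delta$}
        \State Close $\cR$ with label $\delta$
      \Else
        \State Choose a longest edge $[a,b]$ of $\cR$
        \State $w\gets(a+b)/2$
        \State Give $\cR$ two open children, one with $a$ replaced by $w$ and
        one with $b$ replaced by $w$
      \EndIf
    \EndWhile
  \end{algorithmic}
\end{algorithm}

The two children are full-dimensional simplices whose union is $\cR$, so the
leaves always cover $\Theta$. A leaf closed with label $\delta$ lies in
$\Theta^*_\delta$ by convexity. A run \emph{converges} if it closes all leaves,
which is thus possible only when $\Theta\subseteq\Theta^*$.

In \cite{Malyuta2019} the initial triangulation is Delaunay and the search is
depth-first. We allow any finite triangulation, any selection order and any choice
among longest edges. A run is \emph{fair} if it is finite or eventually selects
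every open leaf. Breadth-first runs, for example, are fair. The \emph{depth} of a
cell is the number of bisections leading to it from an initial simplex, and $l_0$
is the largest diameter of an initial simplex.

\section{Properties}
\label{sec:properties}

\subsection{Convergence}

This section proves the main result, Theorem~\ref{theorem:convergence}, under the
positive overlap assumption of \cite{Malyuta2019}.

\begin{assumption}
  \label{assumption:overlap}
  There is $\kappa>0$ such that every $\theta\in\Theta$ has a commutation
  $\delta$ with
  \begin{equation}
    \label{eq:overlap}
    (\kappa\ball+\theta)\cap\Theta\cap\Theta^*\subseteq\Theta^*_\delta.
  \end{equation}
\end{assumption}

In \cite{Malyuta2019}, $\kappa$ is taken as large as possible and
$\Theta^*_\delta$ is required to meet $\Theta$. We need neither condition. Define
the \emph{potential} of a simplex by
\begin{equation*}
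  \phi(\cR)\triangleq\sum_{v\in\cV(\cR)}\max_{z\in\cR}\|z-v\|^2.
\end{equation*}

\begin{lemma}
  \label{lemma:potential}
  Each child $\cR'$ of $\cR$ satisfies
  \begin{equation*}
    \phi(\cR')\le\phi(\cR)-\tfrac14\,l(\cR)^2.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $l=l(\cR)=\|a-b\|$ and say that $w$ replaces $a$. The terms of the retained
  vertices do not grow, since $\cR'\subseteq\cR$. The lost term of $a$ equals
  $l^2$. The new term of $w$ is at most $\frac34l^2$, because for all $z\in\cR$
  \begin{equation*}
    \|z-w\|^2=\frac{\|z-a\|^2+\|z-b\|^2}{2}-\frac{l^2}{4}\le\frac{3l^2}{4}.
    \qedhere
  \end{equation*}
\end{proof}

The potential starts at no more than $(p+1)l_0^2$ and is never negative. A cell
$\cR$ of depth $k$ has $k$ bisected ancestors, each of diameter at least
$l(\cR)$. Summing Lemma~\ref{lemma:potential} over them gives
\begin{equation}
  \label{eq:budget}
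  k\,l(\cR)^2\le4(p+1)l_0^2.
\end{equation}

\begin{theorem}
  \label{theorem:convergence}
  Under Assumption~\ref{assumption:overlap}, Algorithm~\ref{alg:partition}
  behaves as follows.
  \begin{enumerate}
  \item[(a)] If $\Theta\subseteq\Theta^*$, every run converges after finitely
    many iterations.
  \item[(b)] If $\Int\Theta$ contains an infeasible point, every fair run fails
    after finitely many iterations.
  \item[(c)] In the remaining case, no run stops.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) If $l(\cR)\le\kappa$, then \eqref{eq:overlap} with $\theta=c^{\cR}$ places
  all vertices of $\cR$ in one $\Theta^*_\delta$, so $\cR$ is not bisected. By
  \eqref{eq:budget}, every bisected cell therefore has depth less than
  $4(p+1)l_0^2/\kappa^2$. Hence the tree is finite and, as no cell is selected
  twice, the run stops. It cannot fail, since all barycenters are feasible.

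  (b) Let $\theta\in\Int\Theta$ be infeasible and take $\delta$ from
  \eqref{eq:overlap}. The convex set $\Theta^*_\delta$ omits $\theta$, so by the
  separating hyperplane theorem it misses an open halfspace $\mathcal H$ with
  $\theta$ on its boundary. By \eqref{eq:overlap}, the nonempty open set
  \begin{equation*}
    \mathcal U\triangleq\mathcal H\cap\Int(\kappa\ball+\theta)\cap\Int\Theta
  \end{equation*}
  has no feasible point. Fix $z\in\mathcal U$. No cell containing $z$ can be
  closed, so a fair run that never fails selects cells containing $z$ at every
  depth. By \eqref{eq:budget}, one of them lies in $\mathcal U$. Its barycenter is
  infeasible, a contradiction.

  (c) Here $\Int\Theta\subseteq\Theta^*$ but $\Theta\not\subseteq\Theta^*$. The
  first fact excludes failure, since barycenters are interior points. The second
  excludes convergence.
\end{proof}

Part (a) is \cite[Theorem~1]{Malyuta2019} for the problem as posed there, with no
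added hypothesis. Its whole proof is Lemma~\ref{lemma:potential},
inequality~\eqref{eq:budget} and the first paragraph above. Parts (b) and (c)
settle the failure alternative. If $\Theta^*$ is closed, case (c) cannot occur, so
every fair run converges or fails in finite time for any choice of $\Theta$
satisfying Assumption~\ref{assumption:overlap}. Section~\ref{sec:examples} shows
that neither closedness nor fairness can be dropped from this statement.

\subsection{Complexity}

Lemma~\ref{lemma:potential} also gives a depth bound that is logarithmic in the
overlap.

\begin{corollary}
  \label{corollary:depth}
  In Theorem~\ref{theorem:convergence}(a), no cell has depth greater than
  $\max\{0,\lceil8(p+1)\ln(2l_0/\kappa)\rceil\}$.
\end{corollary}
\begin{proof}
  Every vertex is at distance at least $l(\cR)/2$ from one end of a longest edge,
  so
  \begin{equation*}
    \tfrac14(p+1)\,l(\cR)^2\le\phi(\cR)\le(p+1)\,l(\cR)^2.
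  \end{equation*}
  By the upper bound and Lemma~\ref{lemma:potential}, a bisection multiplies
  $\phi$ by at most $1-\frac1{4(p+1)}$. By the lower bound, a cell of depth $k$
  then has $l(\cR)\le2l_0e^{-k/(8(p+1))}$. Cells with $l(\cR)\le\kappa$ are not
  bisected.
\end{proof}

This bound is linear in $p$, whereas that of \cite[Theorem~2]{Malyuta2019} is
quadratic. We claim no novelty for the linear order, which also follows from
Kearfott's estimate \cite{Kearfott1978}.

\subsection{Extensions}

Testing vertices instead of barycenters makes the original statement true for
every $\Theta$ and every search order, whether or not $\Theta^*$ is closed.

\begin{corollary}
  \label{corollary:vertex}
  Let Assumption~\ref{assumption:overlap} hold and replace the test on
  line~\ref{line:fail} by $\cV(\cR)\not\subseteq\Theta^*$. Then every run stops,
  within the depth bound of Corollary~\ref{corollary:depth}. It converges if
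  $\Theta\subseteq\Theta^*$ and fails otherwise.
\end{corollary}
\begin{proof}
  A selected cell with $l(\cR)\le\kappa$ either has an infeasible vertex, which
  stops the run, or is closed by \eqref{eq:overlap}. It is never bisected, so the
  depth is bounded as before. Failure exhibits a point of
  $\Theta\setminus\Theta^*$, and convergence implies $\Theta\subseteq\Theta^*$.
\end{proof}

If results are stored, the new test needs at most one feasibility problem per
initial vertex and one per bisection.

\section{Illustrative Examples}
\label{sec:examples}

This section gives two instances with $\Theta\not\subseteq\Theta^*$ and positive
overlap on which the unmodified algorithm runs forever. Each contradicts
\cite[Theorem~1]{Malyuta2019} when it is applied to such polytopes, as is done in
\cite[Section~IV-C]{Malyuta2019}. Both have $m=1$ and $f=0$.

\subsection{A Feasible Set That Is Not Closed}

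Let $\Theta=[0,3]$, $x\in\reals$, and impose
\begin{equation*}
  \delta\le\theta\le2+\delta,\qquad\|(x-\theta,2)\|\le x+\theta.
\end{equation*}
The second-order cone constraint says that $x+\theta\ge0$ and $x\theta\ge1$, which
is solvable exactly when $\theta>0$. Thus $\Theta^*_0=(0,2]$ and
$\Theta^*_1=[1,3]$. Assumption~\ref{assumption:overlap} holds with $\kappa=1/2$:
take $\delta=0$ if $\theta\le3/2$ and $\delta=1$ otherwise. The only infeasible
point of $\Theta$ is $0$, so by Theorem~\ref{theorem:convergence}(c) no run stops.

\subsection{An Infinite Depth-first Search}

Let $\Theta=\Co\{(-2,0),(4,0),(1,3)\}$, which is its own triangulation, and impose
the linear constraints
\begin{equation*}
  \delta\le\theta_2\le2+\delta,\qquad\theta_1\le2\theta_2.
\end{equation*}
Now $\Theta^*$ is closed. Assumption~\ref{assumption:overlap} again holds with
$\kappa=1/2$, taking $\delta=0$ exactly when $\theta_2\le3/2$. Search depth-first
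from left to right, that is, visit first the child whose barycenter has the
smaller first coordinate. Put $A=\mathrm{diag}(-\frac12,\frac12)$ and
\begin{align*}
  \mathcal L&=\Co\{(-2,0),(1,0),(1,3)\},\\
  \mathcal M&=\Co\{(1,0),(4,0),(1,3)\},\\
  \mathcal N&=\Co\{(1,0),(1,3),(-\tfrac12,\tfrac32)\}.
\end{align*}
Bisection splits $\Theta$ into $\mathcal L$ and $\mathcal M$, and it splits
$\mathcal L$ into $A\Theta$ and $\mathcal N$. The longest edge is unique in both
cases. Since $A$ is a similarity, the same relations hold after applying $A^k$ for
any $k\ge0$.

The cells $A^k\Theta$ and $A^k\mathcal L$ have the feasible barycenters
$2^{-k}((-1)^k,1)$ and $2^{-k}(0,1)$. Each also has an infeasible vertex $(t,0)$
with $t>0$, so each is bisected when selected. For even $k$, the cells
$A^k\mathcal M$ and $A^k\mathcal N$ are right children and are postponed. For odd
$k$ they are left children, but their vertices satisfy $\theta_1\le2\theta_2$ and
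$0\le\theta_2\le3/2$, so they are closed at once. The search therefore descends
through $\Theta,\mathcal L,A\Theta,A\mathcal L,A^2\Theta,\dots$ without end.

\section{Future Work}
\label{sec:future}

The depth bounds depend on $\kappa$. We have not addressed how to compute it from
the problem data, a question raised in \cite{Malyuta2019}. It would also be useful
to compare the running times of the vertex and barycenter tests on practical MPC
problems.

\section{Conclusion}
\label{sec:conclusion}

Finite convergence of the algorithm of \cite{Malyuta2019} follows from a single
decrease inequality. On a feasible polytope, positive overlap ensures that only
cells of diameter above $\kappa$ are bisected, and each such bisection uses up
more than $\kappa^2/4$ of a finite potential. The same inequality shows that a
fair search fails whenever the polytope has an infeasible interior point. With a
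vertex test, the algorithm stops in every case and for every search order.

\begin{thebibliography}{9}

\bibitem{Malyuta2019}
D.~Malyuta, B.~A\c{c}{\i}kme\c{s}e, M.~Cacan, and D.~S. Bayard, ``Partition-based
feasible integer solution pre-computation for hybrid model predictive control,''
in \emph{European Control Conference}, 2019. arXiv:1902.10989.

\bibitem{Malyuta2019b}
D.~Malyuta and B.~A\c{c}{\i}kme\c{s}e, ``Approximate multiparametric
mixed-integer convex programming,'' arXiv:1902.10994, 2019.

\bibitem{Korotov2026a}
S.~Korotov, ``The longest-edge bisection algorithm may produce degenerating
tetrahedra,'' arXiv:2608.23139, 2026.

\bibitem{Adiprasito2026}
K.~A. Adiprasito, D.~Kalmanovich, and Y.~Solomon, ``Degenerating orbits of the
Longest Edge Bisection process,'' arXiv:2609.08846, 2026.

\bibitem{Horst1976}
R.~Horst, ``An algorithm for nonconvex programming problems,''
\emph{Mathematical Programming}, vol.~10, pp.~312--321, 1976.

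\bibitem{Kearfott1978}
B.~Kearfott, ``A proof of convergence and an error bound for the method of
bisection in $\mathbf R^n$,'' \emph{Mathematics of Computation}, vol.~32,
pp.~1147--1153, 1978.

\bibitem{Korotov2026b}
S.~Korotov, ``On degeneration of tetrahedra under longest-edge $n$-section
refinement,'' arXiv:2609.29153, 2026.

\bibitem{HorstTuy1990}
R.~Horst and H.~Tuy, \emph{Global Optimization: Deterministic Approaches}.
Springer, 1990.

\bibitem{Tuy1991}
H.~Tuy, ``Effect of the subdivision strategy on convergence and efficiency of some
global optimization algorithms,'' \emph{Journal of Global Optimization}, vol.~1,
pp.~23--36, 1991.

\end{thebibliography}

\end{document}
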